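# Invariance in Constrained Switching Systems: Worst-Case Iteration Counts on Every Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimal and the maximal invariant multi-set of a stable linear system whose switching follows a strongly connected graph are computed by forward and backward reachability iterations. The known bounds on the number of iterations involve an overshoot constant and the shapes of the disturbance and constraint sets. We give bounds in terms of the length $L_n$ of a longest walk that visits no node more than $n$ times, where $n$ is the state dimension. If the disturbance sets are compact and the constrained joint spectral radius is at most $\rho<1$, then $O((L_n+1+\log(1/\epsilon))/(1-\rho))$ iterations give the minimal invariant multi-set to relative accuracy $\epsilon$. The same number gives the maximal one exactly, provided the constraint sets have nonempty interior and contain the minimal one with relative margin $\epsilon$. For fixed $\rho$, $n\ge2$ and $\epsilon\le1/16$, this order is attained on every strongly connected graph whose edges have distinct labels. On such graphs a refined bound is also optimal in $\rho$, up to absolute factors in the iteration count and in the dimension.

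## 1 Introduction

Dwell times, fault patterns and communication schedules restrict the order in which the modes of a switching system can occur. Such restrictions are commonly encoded by a labelled directed graph [7, 12]. For the safety analysis of these systems, Athanasopoulos, Smpoukis and Jungers [1] use *invariant multi-sets*, which consist of one set per node. Extending the time-invariant theory [8, 9, 13], they prove that forward reachability converges to the minimal invariant multi-set, and that backward reachability reaches the maximal one in finitely many steps when the constraints contain the minimal one in their interior. Graph reductions and lifts for these computations are studied in [1, 2].

The iteration bounds of [1] rest on a decay estimate of the form $\Gamma\gamma^t$ (Table 1). The overshoot $\Gamma$ can be arbitrarily large even when the graph, the dimension and the decay rate are fixed. More recent explicit bounds concern a single node. Sun, Xue and Zhao [15] treat the minimal set of a time-invariant system in a contracting norm. Wang and Axehill [16] treat the maximal set of an exponentially stable difference inclusion with general bounded disturbances. For one matrix and no disturbances, Ossareh and Kolmanovsky [11] avoid $\Gamma$ by a numerical procedure based on the Cayley–Hamilton theorem.

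| | Bounds of [1] | This paper |
|---|---|---|
| Disturbance sets | C-sets | nonempty and compact |
| Constraint sets | C-sets | nonempty interior |
| Minimal multi-set | $\lceil\log_\gamma\frac{\epsilon(1-\gamma)}{\alpha\Gamma}\rceil$, absolute accuracy $\epsilon$ | $H+\lceil\log_\gamma\epsilon\rceil$, relative accuracy $\epsilon$ |
| Maximal multi-set | $\log_\gamma\frac{\min_j(R_j-r_j)}{\Gamma c}$ | $H+\lceil\log_\gamma\epsilon\rceil$, relative margin $\epsilon$ |
| Lower bounds | none | Theorem 3 |

*Table 1. The constants $\alpha,R_j,r_j,c$ are inner or outer radii of the sets involved. The integer $H$ depends only on the graph, the dimension, and the ratio of the constrained joint spectral radius to $\gamma$.*

On the matrix side, the closest result is Bochi's inequality [4]. It bounds products of $n$ matrices through the joint spectral radius, in every norm, and its proof gives a constant of about $n^{3n/2}$ [5]. Breuillard [5] obtains the constant $2^7n^4$ for products of $2n^2$ matrices. Colbrook and Stepaniants [6] prove a uniform polynomial growth bound whose constant is superexponential in $n$. Inequalities of this kind can be used to remove $\Gamma$, at the price of factors that grow with $n$.

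We determine the order of the worst-case number of iterations graph by graph. The results are as follows.

- We bound both iterations in terms of the graph, the dimension, the constrained joint spectral radius and the relative accuracy or margin (Theorems 1 and 2). No convexity is needed, and the disturbance sets may have empty interior. For a fixed spectral radius bound, the count is $O(L_n+1+\log(1/\epsilon))$.
- We prove matching lower bounds for every strongly connected graph with distinct edge labels, for $n\ge2$ and $\epsilon\le1/16$ (Theorem 3). For sufficiently fast decay the worst case is exactly $L_n+1$.
- We evaluate the bounds on families of graphs. On a star, for example, they are quadratic in $n$ and independent of the number of nodes.

The main difficulty is to obtain $L_n$ itself. An argument that allows a constant multiple of $n$ visits per node is insufficient, since $L_{3n}$ can be exponentially larger than $L_n$ (Example 1). We therefore prove a product inequality with a separate rate for each factor (Lemma 1). We combine it with a procedure that shortens a walk until each node is visited at most $n$ times (Proposition 1).

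**Outline:** Section 2 contains the setting and the two tools. Sections 3 and 4 treat the minimal and the maximal invariant multi-set. Section 5 gives the lower bounds, Section 6 the applications and Section 7 the conclusions. The proofs are in the Appendix.

## 2 Preliminaries

The Minkowski sum is written $\oplus$, the Hausdorff distance $\operatorname{haus}$, and the unit cube $[-1,1]^n$ is $\mathbb B$. A C-set is a compact convex neighbourhood of the origin. For $\mathcal S\subseteq\mathbb R^n$, let $\Delta(\mathcal S)$ be the closed convex hull of $\{x-y:x,y\in\mathcal S\}$.

### 2.1 System and Assumptions

Let $\mathcal G(\mathcal V,\mathcal E)$ be a finite labelled directed graph with at least one edge. Loops and parallel edges are allowed. The system is
$$x(t+1)=A_{\sigma(t)}x(t)+w(t),\qquad w(t)\in\mathcal W_{\sigma(t)},\qquad (z(t),z(t+1),\sigma(t))\in\mathcal E,$$
with $x(t)\in\mathbb R^n$ and state constraints $x(t)\in\mathcal X_{z(t)}$. For an edge $e$ with label $\sigma$ we write $A_e=A_\sigma$ and $\mathcal W_e=\mathcal W_\sigma$.

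A walk $\pi=v_0e_1v_1\cdots e_lv_l$, also written $\pi:v_0\to v_l$, has length $|\pi|=l\ge0$ and *visits* $v_t$ at instant $t$. We set
$$A_\pi=A_{e_l}\cdots A_{e_1},\qquad \mathcal W_\pi=\bigoplus_{t=1}^lA_{e_l}\cdots A_{e_{t+1}}\mathcal W_{e_t},$$
with $A_\pi=I$ and $\mathcal W_\pi=\{0\}$ when $l=0$. The constrained joint spectral radius [7] is $\check\rho=\lim_{l\to\infty}\max_{|\pi|=l}\|A_\pi\|^{1/l}$. The following assumptions hold throughout.

**Assumption 1 (Disturbances).** The sets $\mathcal W_\sigma$ are nonempty and compact.

**Assumption 2 (Stability).** $\check\rho<1$.

**Assumption 3 (Connectedness).** Every node of $\mathcal G$ can be reached from every other node.

### 2.2 Invariant multi-sets

A multi-set is a family $\mathcal S=\{\mathcal S^j\}_{j\in\mathcal V}$ of subsets of $\mathbb R^n$. Operations and inclusions between multi-sets are taken node by node. The forward reachability map is
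$$\mathcal R(\mathcal S)^j=\bigcup_{e:i\to j}(A_e\mathcal S^i\oplus\mathcal W_e).$$
Thus $\mathcal R^l(\mathcal S)^j$ is the union of $A_\pi\mathcal S^i\oplus\mathcal W_\pi$ over all walks $\pi:i\to j$ of length $l$. A multi-set is *invariant* if $\mathcal R(\mathcal S)\subseteq\mathcal S$, and *admissible* if $\mathcal S^j\subseteq\mathcal X_j$ for all $j$. The next fact is standard; compare [1, 10].

**Fact 1.** There is a unique multi-set $\mathcal S_m$ with nonempty compact members such that $\mathcal R(\mathcal S_m)=\mathcal S_m$. It is contained in every invariant multi-set with nonempty closed members. If all $\mathcal W_\sigma$ contain the origin, so do all $\mathcal S_m^j$.

We call $\mathcal S_m$ the *minimal invariant multi-set*.

### 2.3 Sparse walks

**Definition 1.** The integer $L_n$ is the largest length of a walk in $\mathcal G$ that visits no node more than $n$ times.

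**Definition 2.** Let $0\le r<1$. A walk is *$(n,r)$-sparse* if, whenever it visits the same node at instants $t_0<\dots<t_k$ (not necessarily consecutive visits),
$$2^{k-n+1}\le\prod_{h=1}^k\bigl(1+12\,r^{\,t_h-t_{h-1}}\bigr).\tag{1}$$
The supremum of the lengths of such walks is $H_n(r)$.

Condition (1) is automatic for $k<n$, and it permits further visits only if some returns are quick. The function $H_n(r)$ is nondecreasing in $r$ and does not change when all edges are reversed. Let $T(r)$ be the smallest positive integer $T$ with $r^T\le1/50$.

**Proposition 1.** Let $0\le r<1$ and $T=T(r)$. The following hold.

(i) $L_n\le H_n(r)<2T(L_n+1)$.

(ii) If $r^g\le1/(18n)$, where $g$ is the length of a shortest cycle, then $H_n(r)=L_n$.

(iii) If every walk of length $m$ meets $\mathcal Y\subseteq\mathcal V$, then $H_n(r)<(2n|\mathcal Y|+1)(T+m)$.

**Example 1.** Always $L_n<n|\mathcal V|$, and $L_n=n-1$ for a single node. For a complete binary tree of depth $h\ge1$ with edges in both directions, $L_1=2h$. A depth-first tour visits each node at most three times, so $L_3\ge2^{h+1}$.

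### 2.4 Transients of the nominal system

Condition (1) comes from the following inequality, taken with $\theta=1/2$.

**Lemma 1.** Let $|\cdot|_0$ and $|\cdot|_1$ be any two norms on $\mathbb R^n$, with operator norms $\|\cdot\|_0$ and $\|\cdot\|_1$. Suppose that $\|M_h\|_0\le1$ and $\|M_h\|_1\le r_h$ for $h=1,\dots,k$. Then, for every $\theta\in(0,1]$,
$$\|M_k\cdots M_1\|_0\le\theta^{1-n}\prod_{h=1}^k\bigl(\theta+4(1+\theta)r_h\bigr).$$

**Remark 1.** Let $\Sigma$ be a bounded set of real $n\times n$ matrices with joint spectral radius $\rho(\Sigma)$, and write $\|\Sigma\|=\sup_{A\in\Sigma}\|A\|$ for any operator norm. Lemma 1 gives Bochi's inequality with a linear constant:
$$\|\Sigma^n\|\le30\,n\,\rho(\Sigma)\|\Sigma\|^{n-1}.$$
Indeed, normalize $\|\Sigma\|=1$ and, for $r>\rho(\Sigma)$, choose a norm with $\|\Sigma\|_1\le r$ [14]. If $4nr\le1$, the choice $\theta=4nr$ gives $\|\Sigma^n\|\le4nr(1+2/n)^n\le30nr$. Otherwise that bound is trivial. The matrix $rI+(1-r)J$, with $J$ the nilpotent shift, shows as $r\to0$ that the constant is at least $n$ in the $\ell^1$ norm.

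**Proposition 2.** Let $\gamma>\check\rho$ and $H=H_n(\check\rho/\gamma)$, and let $p_j$, $j\in\mathcal V$, be seminorms on $\mathbb R^n$. For every $x\in\mathbb R^n$ and every walk $\pi:i\to j$,
$$\gamma^{-|\pi|}p_j(A_\pi x)\le\max\bigl\{\gamma^{-|\pi'|}p_{j'}(A_{\pi'}x):\ j'\in\mathcal V,\ \pi':i\to j',\ |\pi'|\le H\bigr\}.$$

Given $\gamma\in(\check\rho,1)$ and $\epsilon\in(0,1)$, we define
$$l^\star=H_n(\check\rho/\gamma)+\lceil\log_\gamma\epsilon\rceil.\tag{2}$$
An upper estimate of $\check\rho$ is enough to bound this integer. If $\check\rho\le\rho$ with $0<\rho<1$, take $\gamma=\sqrt\rho$. Since $T(\sqrt\rho)\le9/(1-\rho)$, Proposition 1(i) gives
$$l^\star\le H_n(\sqrt\rho)+\lceil2\log_\rho\epsilon\rceil\le\frac{18(L_n+1)}{1-\rho}+2\log_\rho\epsilon.\tag{3}$$

## 3 The minimal invariant multi-set

### 3.1 Inner approximations

Choose a point $f_j\in\mathcal S_m^j$ for every node, and set
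$$\mathcal F_0^j=\{f_j\},\qquad\mathcal F_{l+1}=\mathcal R(\mathcal F_l).$$
If the disturbance sets contain the origin, the choice $f_j=0$ gives the sequence of [1]. In general one can take $f_j=(I-A_\pi)^{-1}w$, where $\pi$ is a cycle at $j$ and $w\in\mathcal W_\pi$. This point attracts all orbits of $x\mapsto A_\pi x+w$, a map that preserves $\mathcal S_m^j$, so it belongs to $\mathcal S_m^j$.

**Theorem 1.** Suppose that Assumptions 1–3 hold, and let $l^\star$ be given by (2). For every $l\ge l^\star$,
$$\mathcal F_l^j\subseteq\mathcal S_m^j\subseteq\mathcal F_l^j\oplus\epsilon\,\Delta(\mathcal S_m^j),\qquad j\in\mathcal V.\tag{4}$$
In particular, $\operatorname{haus}(\mathcal F_l^j,\mathcal S_m^j)\le\epsilon\operatorname{diam}\mathcal S_m^j$ in every norm.

The accuracy in (4) does not depend on the coordinates. In each direction, the error is at most $\epsilon$ times the width of $\mathcal S_m^j$ in that direction, however thin the set is.

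### 3.2 Invariant outer approximations

The outer approximations of [1, 13] dilate an iterate, and rely on the origin being interior to the disturbance sets. We instead enlarge an iterate by its own difference set. We then take a union of forward images, as is done for the $T$-product lift in [1].

**Proposition 3.** In the setting of Theorem 1, let $\epsilon\le1/4$ and $l\ge l^\star$. Define
$$\mathcal Z=\mathcal F_l\oplus4\epsilon\,\Delta(\mathcal F_l),\qquad\mathcal D=\bigcup_{t=0}^{l-1}\mathcal R^t(\mathcal Z).$$
Then $\Delta(\mathcal S_m)\subseteq2\Delta(\mathcal F_l)$, the multi-set $\mathcal D$ is invariant, and
$$\mathcal S_m\subseteq\mathcal D\subseteq\mathcal S_m\oplus4\epsilon\,\Delta(\mathcal S_m).$$

The first inclusion gives the computable estimate $\operatorname{diam}\mathcal S_m^j\le2\operatorname{diam}\mathcal F_l^j$, which converts relative into absolute accuracy. If the disturbance sets are polytopes of any dimension, each $\mathcal D^j$ is a finite union of polytopes.

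## 4 The maximal invariant multi-set

The backward sequence of [1] is
$$\mathcal B_0^i=\mathcal X_i,\qquad\mathcal B_{l+1}^i=\{x\in\mathcal X_i:\ A_ex\oplus\mathcal W_e\subseteq\mathcal B_l^j\ \text{ for all edges }e:i\to j\}.$$
By induction, $x\in\mathcal B_l^i$ if and only if $A_\pi x\oplus\mathcal W_\pi\subseteq\mathcal X_j$ for all walks $\pi:i\to j$ with $|\pi|\le l$. Hence $\mathcal S_M=\bigcap_l\mathcal B_l$ consists of the states from which no trajectory violates the constraints. It is the *maximal admissible invariant multi-set*.

**Theorem 2.** Suppose that Assumptions 1–3 hold, that the sets $\mathcal X_j$ have nonempty interior, and that for some $\epsilon\in(0,1)$
$$\mathcal S_m^j\oplus\epsilon\,\Delta(\mathcal X_j)\subseteq\mathcal X_j,\qquad j\in\mathcal V.\tag{5}$$
Then $\mathcal B_{l^\star-1}=\mathcal B_{l^\star}=\mathcal S_M$, where $l^\star$ is given by (2).

**Remark 2.** Theorem 3 of [1] assumes that each $\mathcal X_j$ is a C-set containing $\mathcal S_m^j$ in its interior. By compactness this implies (5) for some $\epsilon>0$. The explicit bound in [1] requires in addition that the inner radius $R_j$ of $\mathcal X_j$ exceed the outer radius $r_j$ of $\mathcal S_m^j$. Theorem 2 has no such requirement. It also applies to unbounded sets that satisfy (5), such as two-sided output constraints.

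**Example 2.** Take one node with one loop, $A=\begin{bmatrix}1/2&a\\0&1/2\end{bmatrix}$ with $a>1$, and $\mathcal X=\mathbb B$. Let the disturbance set be so small that $\mathcal S_m\subseteq\mathbb B/2$. Every estimate $\|A^t\|_\infty\le\Gamma\gamma^t$ with $\gamma<1$ has $\gamma\ge1/2$ and $\Gamma\ge a$, so the bound of [1] is at least $\log_2a$. Condition (5) holds with $\epsilon=1/4$, and the bound (2) does not depend on $a$. For a particular well-conditioned system the bounds of [1] may be the smaller ones.

## 5 The worst case on a given graph

Fix a strongly connected graph whose edges have distinct labels, and fix $\rho\in(0,1)$ and $\epsilon\in(0,1/16]$. Consider all systems on this graph in dimension $n$ with $\check\rho\le\rho$ whose disturbance and constraint sets are C-sets. These systems satisfy the standing assumptions of [1]. We define two worst-case counts.

- $K_m(n)$ is the supremum, over these systems, of the smallest $l$ for which (4) holds, starting from $f_j=0$.
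- $K_M(n)$ is the supremum, over those systems that satisfy (5), of the smallest $l\ge1$ with $\mathcal B_{l-1}=\mathcal S_M$.

**Theorem 3.** In this setting, let $n\ge2$ and let $K$ be either $K_m$ or $K_M$. The following hold.

(i) The worst case satisfies
$$\max\Bigl\{L_n+1,\ \tfrac14\log_\rho\epsilon\Bigr\}\le K(n)\le\frac{18(L_n+1)}{1-\rho}+2\log_\rho\epsilon.$$
Thus $K(n)=\Theta(L_n+\log(1/\epsilon))$, with constants that depend only on $\rho$.

(ii) If $(\rho/\epsilon)^g\le1/(18n)$, where $g$ is the length of a shortest cycle, then $K(n)=L_n+1$.

(iii) There is an absolute constant $C$ such that
$$K(n)\le H_n(\sqrt\rho)+\lceil2\log_\rho\epsilon\rceil\le C\,K(5n).$$

Statements (i) and (ii) compare systems of the same dimension. Statement (iii) is uniform in $\rho$, at the cost of a factor five in the dimension. Distinct labels are needed only for the lower bounds.

## 6 Applications

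### 6.1 Graphs without long paths

Suppose that every path, meaning a walk without repeated nodes, has at most $p$ nodes. Then
$$L_n+1\le n+n^2+\dots+n^p.$$
To see this, take a walk with at most $n$ visits per node and delete the visits to its initial node $v$. At most $n$ pieces remain. Each starts at a successor of $v$, from which paths avoiding $v$ have at most $p-1$ nodes, and induction applies. The number of iterations is therefore bounded independently of the numbers of nodes and modes.

For instance, let a central node be joined in both directions to any number of leaves, each carrying a loop. This models a supervisor that is consulted between any two operating modes. There are at most $n$ visits to the centre and at most $n+1$ stays at a leaf. Hence $L_n+1\le n^2+2n$, with equality when there are at least $n+1$ leaves. In that case, for fixed $\rho$, Theorem 3 gives the worst case $\Theta(n^2+\log(1/\epsilon))$.

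### 6.2 Minimum dwell time

The graph used in [1] for $N$ modes and minimum dwell time $\tau$ has $N(N-1)(\tau-1)+N$ nodes. A set of $N$ of them is met by every walk of length $\tau$. If $\check\rho\le\rho<1$, then (3) and Proposition 1(iii) show that Theorems 1 and 2 hold with
$$l^\star=O\!\left(nN\tau+\frac{nN+\log(1/\epsilon)}{1-\rho}\right).$$
The dwell time and the time constant $1/(1-\rho)$ thus contribute additively.

## 7 Conclusions

For a fixed bound on the constrained joint spectral radius, the worst-case order of both iterations depends on the graph only through $L_n$, when the edges have distinct labels and $n\ge2$. Two questions remain open here. One is the exact dependence on $\rho$ for each graph without a change of dimension. The other is the worst case for a prescribed labelling in which edges share matrices. The upper bounds remain valid there, but need not be attained.

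## Appendix A. Proofs

### A.1 Proof of Fact 1

The multi-sets with nonempty compact members form a complete metric space under $\max_j\operatorname{haus}$. The map $\mathcal R$ preserves this space because every node has an incoming edge. For large $l$, all walks of length $l$ satisfy $\|A_\pi\|\le1/2$, so $\mathcal R^l$ is a contraction. Hence $\mathcal R$ has a unique fixed point $\mathcal S_m$, and it attracts every orbit.

Given an invariant multi-set with nonempty closed members, start from one point of each member. The orbit stays in that multi-set, and so does its limit $\mathcal S_m$. If all $\mathcal W_\sigma$ contain the origin, every term of the orbit of $\{0\}$ contains the origin, and so does the limit. ∎

### A.2 Proof of Proposition 1

Consider an $(n,r)$-sparse walk with nodes $v_0,\dots,v_H$. We divide the visits to each node into *groups*. The first visit is an *anchor*. Each subsequent anchor is the first visit at least $T$ instants after the previous anchor. The group of an anchor $a$ consists of the visits to that node in $[a,a+T-1]$.

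Suppose that a node has $k+1$ anchors. Since $1.24^3<2$, condition (1) gives $2^{k-n+1}\le1.24^k\le2^{k/3}$. Hence $k\le3(n-1)/2$, and
$$\text{every node has at most }3n/2\text{ groups.}\tag{6}$$

**(i)** A walk with at most $n$ visits per node is sparse, so $L_n\le H_n(r)$.

For the upper bound we extract a shorter walk by erasing closed subwalks. Give each node $v$ a counter $c_v=0$, and set a pointer to $t=0$. While $t\le H$, perform the following *round*.

1. Record the node $v=v_t$ and increase $c_v$ by one. Let $a$ be the anchor of the group containing $t$. Let $a'$ be the next anchor of $v$, with $a'=\infty$ if there is none.
2. If $a'-a\le c_vT$, call the round a *jump*. Let $t'$ be the last visit in the group of $a'$, and reset $c_v$ to zero. Otherwise call the round *ordinary*, and let $t'$ be the last visit in the group of $a$.
3. Move the pointer to $t'+1$.

Since $v_{t'}=v$, the recorded nodes form a walk. Let $R$ be the number of rounds. An ordinary round advances the pointer by at most $T$. A jump with counter value $c$ advances it by at most $(c+1)T$. The counter values at all jumps sum to at most $R$, and the pointer ends at $H+1$. Therefore
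$$H+1\le2TR.$$

It remains to show that no node is recorded more than $n$ times, since then $R\le L_n+1$. Suppose that $v$ is recorded at least $n+1$ times. Consider its first $n+1$ rounds, and let $q$ be the number of jumps among the first $n$. Select the anchors $a$ of these $n+1$ rounds and the anchors $a'$ of the $q$ jumps. Each round at $v$ begins in a later group than the one in which the previous round at $v$ ended. The selected visits are therefore distinct, and they determine $k=n+q$ gaps, each at least $T$.

Each of the $q$ jumps accounts for two gaps. An ordinary round with counter value $c$ accounts for one gap, which exceeds $cT$. The ordinary rounds among the first $n$ form at most $q+1$ runs, and in each run the counter takes the values $1,2,\dots$ in turn. Moreover,
$$\prod_{c\ge1}(1+12\cdot50^{-c})\le1.24\,e^{12/2450}<1.25.$$
Applying (1) to the selected visits gives
$$2^{q+1}\le1.25^{2q}\cdot1.25^{q+1}\le(1.25^3)^{q+1}.$$
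This is impossible, because $1.25^3<2$.

**(ii)** Two visits to the same node are at least $g$ apart. If a sparse walk visited a node $n+1$ times, (1) would give $2\le(1+12r^g)^n\le e^{2/3}<2$.

**(iii)** By (6), the visits to $\mathcal Y$ are covered by at most $2n|\mathcal Y|$ intervals of $T$ instants. The remaining instants form at most $2n|\mathcal Y|+1$ intervals. Each of these avoids $\mathcal Y$ and so has at most $m$ instants. ∎

### A.3 Proof of Lemma 1

Let $U_0$ and $U_1$ be the closed unit balls of the two norms, and let $d$ denote distance in $|\cdot|_0$. We use the sets $U_0\cap sU_1$ and distances to $sU_1$, which are familiar from real interpolation theory [3].

*Step 1: choice of scales.* Set $s_0=0$. As long as $U_0\not\subseteq s_{j-1}U_1$, choose $z_j$ to maximize
$$d(z,s_{j-1}U_1)/|z|_1\quad\text{over }z\in U_0\setminus\{0\}.$$
The maximum is attained. For $j=1$ this follows from homogeneity, and for $j>1$ from the vanishing of the numerator near the origin. Put
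$$d_j=d(z_j,s_{j-1}U_1)\in(0,1],\qquad s_j=4|z_j|_1/d_j.$$
Then $|z_j|_1>s_{j-1}$, and
$$d(y,s_{j-1}U_1)\le4|y|_1/s_j\qquad\text{for all }y\in U_0.\tag{7}$$

*Step 2: there are at most $n$ scales.* We show that any initial segment $z_1,\dots,z_m$ is linearly independent. Define $\omega_1=1$, $\omega_{j+1}=\omega_jd_j/2$ and $b_j=\omega_{j+1}s_j$, so that $b_0=0$. Then $\omega_{j+1}\le\omega_j/2$ and $b_j=2\omega_j|z_j|_1>2b_{j-1}$. Summing geometric series, for $1\le i\le m$ we obtain
$$\sum_{j<i}\omega_j|z_j|_1\le b_{i-1}=\omega_is_{i-1},\qquad\sum_{i<j\le m}\omega_j<2\omega_{i+1}=\omega_id_i.\tag{8}$$

A nontrivial relation $\sum_ja_jz_j=0$ can be scaled so that $|a_j|\le\omega_j$ for all $j$ and $a_i=\omega_i$ for some $i$. Then
$$z_i=-\frac1{\omega_i}\sum_{j<i}a_jz_j-\frac1{\omega_i}\sum_{j>i}a_jz_j.$$
By (8), the first term lies in $s_{i-1}U_1$ and the second has $|\cdot|_0$-norm less than $d_i$. This contradicts the definition of $d_i$. Hence the construction stops at some $m\le n$, with $U_0\subseteq s_mU_1$.

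*Step 3: action of one matrix.* Put $G_j=U_0\cap s_jU_1$, so that $G_0=\{0\}$ and $G_m=U_0$. We claim that $\|M\|_0\le1$ and $\|M\|_1\le r$ imply
$$MG_j\subseteq(1+4r)G_{j-1}\oplus4rG_j,\qquad1\le j\le m.\tag{9}$$

Let $y\in MG_j$. Then $y\in U_0$ and $|y|_1\le rs_j$. Let $y'$ be a point of $s_{j-1}U_1$ nearest to $y$ in $|\cdot|_0$. Either $y'=y$, or $|y'|_1\le s_{j-1}<|y|_1$. In both cases $|y-y'|_1\le2rs_j$, and (7) gives $|y-y'|_0\le4r$. Thus $y-y'\in4rG_j$. Also $|y'|_0\le1+4r$, so $y'\in(1+4r)G_{j-1}$. This proves (9).

*Step 4: products.* Let $P$ be the convex hull of $\bigcup_{j=1}^m\theta^{j-1}G_j$. Then $\theta^{n-1}U_0\subseteq P\subseteq U_0$. Multiplying (9) by $\theta^{j-1}$ shows that
$$M_hP\subseteq\bigl(\theta(1+4r_h)+4r_h\bigr)P.$$
Composing these inclusions proves the lemma. ∎

### A.4 Proof of Proposition 2

It suffices to treat norms, since we can replace $p_j$ by $p_j+\eta\|\cdot\|$ and let $\eta\downarrow0$. We may assume $x\ne0$. After dividing all matrices by $\gamma$, we may also assume that $\gamma=1$ and $\check\rho=r<1$.

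Fix $r'\in(r,1)$. Following the constructions of [14, 12], define at each node $v$ the finite norms
$$|y|_{0,v}=\sup_{j,\ \pi:v\to j}p_j(A_\pi y),\qquad|y|_{1,v}=\sup_{j,\ \pi:v\to j}(r')^{-|\pi|}\|A_\pi y\|.$$
For every walk $\pi:u\to v$, concatenation gives
$$|A_\pi y|_{0,v}\le|y|_{0,u},\qquad|A_\pi y|_{1,v}\le(r')^{|\pi|}|y|_{1,u}.\tag{10}$$

The supremum defining $|x|_{0,i}$ is positive, and its terms tend to zero uniformly as $|\pi|\to\infty$. It is therefore attained by some walk, with nodes $v_t$ and undisturbed states $x_t$, where $x_0=x$. Along this walk,
$$|x_t|_{0,v_t}=|x|_{0,i}.$$
Here "$\le$" follows from (10), and "$\ge$" follows by using the remainder of the walk.

Suppose that this walk visits $v$ at instants $t_0<\dots<t_k$. Let $M_h$ be the matrix product between $t_{h-1}$ and $t_h$. By (10), Lemma 1 applies to the two norms at $v$, with $r_h=(r')^{t_h-t_{h-1}}$. The product $M_k\cdots M_1$ maps $x_{t_0}$ to $x_{t_k}$, so its operator norm for $|\cdot|_{0,v}$ is one.

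Lemma 1 with $\theta=1/2$ now gives (1) with $r'$ in place of $r$. The maximizing walk does not depend on $r'$, so we may let $r'\downarrow r$. The walk is thus $(n,r)$-sparse, and its length is at most $H$. ∎

### A.5 Proof of Theorem 1

Write $\Delta^j=\Delta(\mathcal S_m^j)$ and $H=H_n(\check\rho/\gamma)$. The support function $p_j(u)=\max_{y\in\Delta^j}u^\top y$ is a seminorm. For every walk $\pi:i\to j$, a translate of $A_\pi\mathcal S_m^i$ lies in $\mathcal S_m^j$. Hence
$$A_\pi\Delta^i\subseteq\Delta^j,\quad\text{that is,}\quad p_i(A_\pi^\top u)\le p_j(u).\tag{11}$$

The transposed matrices on the reversed graph have the same $\check\rho$ and the same $H$. Proposition 2 for that system, together with (11), gives $p_i(A_\pi^\top u)\le\gamma^{|\pi|-H}p_j(u)$. Consequently,
$$A_\pi\Delta^i\subseteq\epsilon\Delta^j\qquad\text{whenever }|\pi|\ge l^\star.\tag{12}$$

The first inclusion in (4) follows from $\mathcal F_0\subseteq\mathcal S_m$ and invariance. For the second, recall that $\mathcal S_m=\mathcal R^l(\mathcal S_m)$. Every point of $\mathcal S_m^j$ therefore has the form
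$$A_\pi x+w=(A_\pi f_i+w)+A_\pi(x-f_i),$$
where $\pi:i\to j$ has length $l$, $x\in\mathcal S_m^i$ and $w\in\mathcal W_\pi$. The first term belongs to $\mathcal F_l^j$, and the second to $\epsilon\Delta^j$ by (12). Finally, in any norm, the elements of $\Delta^j$ have norm at most $\operatorname{diam}\mathcal S_m^j$. ∎

### A.6 Proof of Proposition 3

Write $\Delta=\Delta(\mathcal S_m)$. Taking differences in (4) gives $\Delta\subseteq\Delta(\mathcal F_l)\oplus2\epsilon\Delta$. Comparing support functions and using $\epsilon\le1/4$, we obtain $\Delta\subseteq2\Delta(\mathcal F_l)$.

Put $\mathcal Q=\mathcal S_m\oplus4\epsilon\Delta$. Then $\mathcal Z\subseteq\mathcal Q\subseteq\mathcal S_m\oplus\Delta$. By (12) and (4),
$$\mathcal R^l(\mathcal Z)\subseteq\mathcal S_m\oplus\epsilon\Delta\subseteq\mathcal F_l\oplus2\epsilon\Delta\subseteq\mathcal Z.$$
Hence $\mathcal D$ is invariant. Its members are nonempty and compact, so it contains $\mathcal S_m$ by Fact 1. The multi-set $\mathcal Q$ is invariant by (11) and contains $\mathcal Z$, so it contains $\mathcal D$. ∎

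### A.7 Proof of Theorem 2

The set $\Delta(\mathcal X_j)$ is a closed, convex, symmetric neighbourhood of the origin. It is therefore the unit ball of a seminorm $p_j$. Put $H=H_n(\check\rho/\gamma)$, and note that $H\le l^\star-1$.

Let $x\in\mathcal B_{l^\star-1}^i$, and pick $y\in\mathcal S_m^i$. For $\pi:i\to j$ with $|\pi|\le H$ and $w\in\mathcal W_\pi$, both $A_\pi x+w$ and $A_\pi y+w$ lie in $\mathcal X_j$. Thus $p_j(A_\pi(x-y))\le1$ for these walks.

Proposition 2 gives $p_j(A_\pi(x-y))\le\gamma^{|\pi|-H}$ for all walks $\pi:i\to j$. If $|\pi|\ge l^\star$, this is at most $\epsilon$, and (5) yields
$$A_\pi x\oplus\mathcal W_\pi\subseteq\mathcal S_m^j\oplus\epsilon\Delta(\mathcal X_j)\subseteq\mathcal X_j.$$
Shorter walks respect the constraints by the choice of $x$. Hence $x\in\mathcal S_M^i$. Since $\mathcal S_M\subseteq\mathcal B_{l^\star}\subseteq\mathcal B_{l^\star-1}$, the three multi-sets coincide. ∎

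### A.8 Proof of Theorem 3

The upper bounds on $K(n)$ in (i) and (iii) follow from Theorems 1 and 2 and from (3). For (ii), take $\gamma=\epsilon$. Proposition 1(ii) then gives $l^\star=L_n+1$. It remains to prove the lower bounds.

*The logarithmic term.* Take $A_e=\rho I$ and $\mathcal W_e=\mathbb B$ on every edge. Then $\mathcal F_l=(1-\rho^l)\mathcal S_m$ and $\Delta(\mathcal S_m)=2\mathcal S_m$, so (4) requires $\rho^l\le2\epsilon$. Since $\epsilon\le1/16$, this gives $K_m(n)\ge\frac14\log_\rho\epsilon$.

For $K_M$, let every $A_e$ equal $\rho\begin{bmatrix}1&1\\0&1\end{bmatrix}$, padded with zeros. Take $\mathcal X_j=\{x\in2\mathbb B:x_1\le3\epsilon\}$ and $\mathcal W_e=\eta\mathbb B$. The set $\epsilon\Delta(\mathcal X_j)$ lies in the interior of $\mathcal X_j$, so (5) holds for small $\eta>0$.

Put $k=\lfloor\frac12\log_\rho(4\epsilon)\rfloor$. If $k\ge1$, the undisturbed trajectory from $(-1,1/k,0,\dots,0)$ is $\rho^t(t/k-1,\,1/k,\,0,\dots,0)$. It is interior to the constraints for $t\le k$. It violates them at $t=2k$, because $\rho^{2k}\ge4\epsilon$. Thus $\mathcal B_k\ne\mathcal S_M$ for small $\eta$. In all cases, including $k=0$, we get $K_M(n)\ge k+1\ge\frac14\log_\rho\epsilon$.

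*A family of test systems.* Let $q\ge1$. Let $u_0,\dots,u_q$ be the standard basis of $\mathbb R^{q+1}$, and define $Ju_h=u_{h+1}$ for $h<q$ and $Ju_q=0$. Assign to each node $v$ a set of *levels* $I_v\subseteq\{0,\dots,q\}$ with $|I_v|\le n'$. Let $E_v:\mathbb R^{q+1}\to\mathbb R^{n'}$ send the vectors $u_h$, $h\in I_v$, to distinct standard basis vectors, and the other $u_h$ to zero. The coordinate along $E_vu_h$ is called level $h$ at $v$.

For $\lambda\in\{0,\rho\}$ and each edge $e:i\to j$, set
$$A_e=E_j(\lambda I+J)E_i^\top.$$
Each $E_v^\top E_v$ is a coordinate projection. Hence, entrywise,
$$0\le A_\pi\le E_j(\lambda I+J)^tE_i^\top$$
for every walk $\pi:i\to j$ of length $t\ge1$. It follows that $\check\rho\le\lambda$. It also follows that the entry of $A_\pi$ from level $0$ to level $q$, which we call the *gain* of $\pi$, is at most $\binom tq$. This last bound is also true for $t=0$.

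Fix nodes $a,b$ with $0\in I_a$ and $q\in I_b$. We use two criteria, in which $l\ge0$ is an integer.

**(B)** *If some walk $a\to b$ has gain $y>\binom lq$, then $K_M(n')\ge l+2$.*

Choose $\mu$ with $\binom lq<\mu<y$. Take a large cube as the constraint at every node, and at $b$ require in addition that level $q$ lie in $[-\mu,\mu]$. Take $\mathcal W_e=\eta\mathbb B$. For small $\eta$ we have $\mathcal S_m^j\subseteq\mathcal X_j/2$, which implies (5) because $\Delta(\mathcal X_j)=2\mathcal X_j$. For small $\eta$ the point $E_au_0$ also belongs to $\mathcal B_l^a$. The walk of gain $y$ shows that it does not belong to $\mathcal S_M^a$.

**(F)** *Take $\mathcal W_e=[-1,1]E_ju_0$ for each edge $e$ ending at $j$. If some trajectory from the origin reaches $b$ with level $q$ equal to $Y>2\binom l{q+1}$, then $K_m(n')\ge l+1$.*

On $\mathcal F_l^b$, level $q$ is at most $\sum_{t<l}\binom tq=\binom l{q+1}<Y/2$. Add $\eta\mathbb B$ to the disturbance sets, which makes them symmetric C-sets. For small $\eta$, level $q$ remains below $Y/2$ on $\mathcal F_l^b$. Let $Y'\ge Y$ be its maximum on the symmetric set $\mathcal S_m^b$. Inclusion (4) would give $Y'\le Y/2+2\epsilon Y'$, which is false. The sequence $\mathcal F_t$ is increasing, so (4) also fails at all earlier indices.

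*The term $L_n+1$.* Let $q=L_n\ge1$, and take a walk $v_0,\dots,v_q$ with at most $n$ visits per node. Set $\lambda=0$, $n'=n$, $I_v=\{t:v_t=v\}$, $a=v_0$ and $b=v_q$. This walk has gain one, so (B) applies with $l=q-1$. A unit disturbance on an edge entering $a$, followed by this walk, shows that (F) applies with $l=q$. Hence $K(n)\ge L_n+1$, which completes (i) and (ii).

*The term $H_n(\sqrt\rho)$.* Put $H=H_n(\sqrt\rho)$ and $T=T(\sqrt\rho)$. By the minimality of $T$,
$$\rho^{T-1}>1/2500.\tag{13}$$
By (i), $\lceil2\log_\rho\epsilon\rceil\le8K(5n)$, so it suffices to bound $H$ by a constant times $K(5n)$. Since $\epsilon^3<1/2500$, (13) gives $T\le1+3\log_\rho\epsilon\le13K(5n)$. This settles the case $H<2T$.

Suppose that $H\ge2T$, and put $q=\lfloor H/T\rfloor-1\ge1$. Take an $(n,\sqrt\rho)$-sparse walk $v_0,\dots,v_H$. For $0\le h\le q$, let *block* $h$ consist of the instants $hT+1,\dots,(h+1)T$. Put $h\in I_v$ if $v$ is visited in block $h$ or, when $h<q$, in block $h+1$.

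Each group of visits from Section A.2 meets at most two consecutive blocks, and so creates at most three levels. By (6), $|I_v|\le9n/2$, and we may take $n'=5n$. Set $\lambda=\rho$, $a=v_T$, $b=v_{(q+1)T}$ and $\kappa=T/2500$.

Along block $h\ge1$, the passage from level $h-1$ to level $h$ can occur at any of $T$ steps, each choice having weight $\rho^{T-1}$. All entries are nonnegative, so by (13) the subwalk from $a$ to $b$ has gain at least $\kappa^q$. Unit disturbances during block $0$ produce at least $T\rho^{T-1}\ge\kappa$ in level $0$ at $a$. Thus in (F) we have a trajectory with $Y\ge\kappa^{q+1}$.

Let $l=\lfloor q\kappa/6\rfloor$. For $k\in\{q,q+1\}$,
$$\binom lk\le\Bigl(\frac{el}k\Bigr)^k\le\Bigl(\frac{e\kappa}6\Bigr)^k<\frac{\kappa^k}2.$$
Both criteria apply and give $K(5n)\ge l+1>qT/15000$. Since $H<(q+2)T\le3qT$, we conclude that $H\le45000\,K(5n)$. This proves (iii). ∎
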